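\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\Rm}{\mathbb{R}}
\newcommand{\Em}{\mathbb{E}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\def\proof {\noindent{\sc{Proof. }}}
\def\qed {\mbox{}\hfill {\small \fbox{}} \\}
\def\lto{\longrightarrow}
\def\lmto{\longmapsto}
\def\leq{\leqslant}
\def\geq{\geqslant}

\title{Iterated Lasry-Lions regularization in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

Let $X$ be a real Banach space. By a \emph{kernel} on $X$ we mean a convex function
$L:X\lto \Rm$ which is bounded on bounded sets and satisfies $L(v)/\|v\|\lto\infty$ as
$\|v\|\lto\infty$. The Legendre transform $L^*$ is then a kernel on $X^*$.
Each kernel gives two \emph{convolutions}, which act on bounded functions and on Lipschitz functions:
$$
T_Lu(x):=\inf_v\big(u(x-v)+L(v)\big),\qquad
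\check T_Lu(x):=\sup_v\big(u(x+v)-L(v)\big).
$$
They preserve the order, do not increase Lipschitz constants, and are exchanged by the involution
$u(x)\lmto -u(-x)$. Since $\check T_LT_Lu\leq u\leq T_L\check T_Lu$, they satisfy
\begin{equation}\label{cancel}
T_L\circ\check T_L\circ T_L=T_L,\qquad \check T_L\circ T_L\circ \check T_L=\check T_L.
\end{equation}
When $L$ is fixed, we write $T_t$ and $\check T_t$ for the convolutions with kernel $tL(v/t)$.
By convexity, these are two semi-groups. The choice $L=\|.\|^2$ gives the usual kernels $\|v\|^2/t$.

Consider a composition $S=S_n\circ\cdots\circ S_1$, where each $S_i$ is $T_{L_i}$ or
$\check T_{L_i}$, with no relation between the kernels $L_i$.
We call $S$ \emph{regularizing} if $Su$ is everywhere Gateaux differentiable for each bounded
Lipschitz function $u$. The same then holds for unbounded Lipschitz functions, by truncation.
Indeed, among functions with a given Lipschitz constant, $Su(x)$ depends only on the
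values of $u$ in a ball of fixed radius around $x$.
The basic examples are the following ones.

\begin{thm}(Lasry-Lions \cite{LL}, Bernard \cite{B})\label{old}
If $X$ is a Hilbert space and $L=\|.\|^2$, then the operators $\check T_s\circ T_t$, $0<s<t$, and
$$R_t:=\check T_t\circ T_{2t}\circ\check T_t$$
send bounded functions to $C^{1,1}$ functions.
\end{thm}

With a third convolution, Bernard gains a pinching property, which contains Ilmanen's insertion lemma.
We ask here whether additional convolutions can also make up for the absence of a scalar product.
On $L^4$, for example, each Lipschitz function is a uniform limit of $C^{1,1}$ functions, see \cite{J}.
Is there a formula of the same kind as $R_t$, perhaps much longer and with well-chosen kernels,
which regularizes on $L^4$? Our main result says that there is none.

\begin{thm}\label{long}
If some composition of finitely many convolutions is regularizing on $X$, then $X$ has type
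$2-\epsilon$ and cotype $2+\epsilon$ for each $\epsilon\in\,]0,1[$.
In particular, no composition is regularizing on a space which contains an isomorphic copy of
$c_0$, or of $\ell_r$ with $r\neq 2$.
\end{thm}

This applies to the infinite dimensional Lebesgue, Sobolev and Schatten spaces of exponent $r\neq 2$.
Note how little is required of $S$: neither an approximation property nor any continuity of the
derivative of $Su$. For formulas having one of the two shapes of Theorem \ref{old}, we obtain a characterization.

\begin{thm}\label{short}
The following properties are equivalent:
\begin{itemize}
\item $X$ is isomorphic to a Hilbert space.
\item There are kernels $K$ and $L$ such that $\check T_K\circ T_L$ is regularizing.
\item There are a kernel $L$ and a time $t>0$ such that
$\check T_t\circ T_{2t}\circ\check T_t$ is regularizing.
\end{itemize}
\end{thm}

Finally, we can tell for which norms the original formulas work. Let us set $N(x)=\|x\|^2$ and
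$$\Delta_hu(x)=u(x+h)+u(x-h)-2u(x),$$
and denote by $\kappa(X)\in[1,\infty]$ the least constant such that
$\Delta_hN(x)\leq\kappa\,\Delta_hN(y)$ for all $x,y,h$ in $X$.

\begin{thm}\label{ratio}
Let $L=\|.\|^2$ and $0<s<t$.
\begin{itemize}
\item If $t/s>\kappa(X)$, then $\check T_s\circ T_t$ sends bounded functions to $C^{1,1}$ functions.
\item If $t/s<\kappa(X)$, then $\check T_s\circ T_t$ is not regularizing.
\end{itemize}
The operator $R_t$ is in the first case if $\kappa(X)<2$, and in the second if $\kappa(X)>2$.
\end{thm}

Since $\Delta_hN(0)=2\|h\|^2$, the equality $\kappa(X)=1$ is the parallelogram law. So the
theorem of Lasry and Lions, with its full range $0<s<t$, characterizes Hilbert norms.
Similarly, $\kappa(X)$ is finite exactly when the norm is $2$-uniformly convex and $2$-uniformly smooth.
In the plane with the $\ell_r$ norm, $r\neq 2$, none of the operators of Theorem \ref{old} is regularizing.

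Two points are left open. We do not know whether the conclusion of Theorem \ref{long} can be improved to
``$X$ is isomorphic to a Hilbert space'' for all compositions of length $n\geq 3$.
We also do not treat the case $t/s=\kappa(X)$ in Theorem \ref{ratio}.

\subsection*{Notes and Acknowledgements}

Attouch and Az\'e \cite{AA} considered non-quadratic kernels on Hilbert spaces.
Str\"omberg \cite{St} and Cepedello Boiso \cite{CB} adapted the method of \cite{LL} to other Banach spaces.
The formulas of \cite{CB} involve a convex envelope and kernels which are not functions of $x-y$, and it is
remarked there that translation invariance is lost. Johanis \cite{J} follows one convolution by an
insertion theorem in the style of Ilmanen (see \cite{Kr} for such theorems).
Theorem \ref{long} shows that an ingredient other than convolutions by convex kernels
is indeed necessary on $L^r$.

The closest negative result known to us is due to Lions and Souganidis \cite[Theorem 1.4]{LS}.
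For a $C^2$ Hamiltonian on $\Rm^m$, $m\geq 2$, whose Hessian lies between two positive constants,
they prove that the sharp propagation of second order bounds holds only in the quadratic case.
This is a loss of constants rather than of regularity: in their setting $\check T_s\circ T_t$ still
regularizes when $s/t$ is small. Their example has a ridge, which passes its tangential curvature to
characteristics of intermediate slopes. This mechanism, which is also at work in Loeper's study of the
Ma-Trudinger-Wang condition \cite{Lo}, is the starting point of Lemmas \ref{shift} and \ref{compare}.
The difficulty in Theorem \ref{long} is that a corner produced by one convolution may be erased by the
next one. We overcome it by spending one dimension of $X^*$ on each convolution.

The shortening of compositions in Lemma \ref{model} is a simple case of the path reduction of \cite{GGLS}.
The positive half of Theorem \ref{ratio} is the computation of \cite{LL,B} with the constants kept.
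Deducing type and cotype from second order bounds, as in Lemma \ref{type}, goes back to \cite{FP}.
The results of \cite{Kw,MP,ORS,P} which we need are stated where they are used.

\section{The operators $T_L$ and $\check T_L$ in finite dimension}

On $\Rm^m$, it is convenient to label convolutions by their Hamiltonians.
Given a convex function $H:\Rm^m\lto\Rm$, we set $T[H]=T_{H^*}$ and $\check T[H]=\check T_{H^*}$.
These operators act on Lipschitz functions even when $H$ is not superlinear, in which case $H^*$ may take the
value $+\infty$. For example, $T[0]$ is the identity.
If $u$ is $\Lambda$-Lipschitz, then $H^*$ can be replaced in the definition of $T[H]u$ by
$\inf_w(H^*(w)+\Lambda|v-w|)=\max_{|p|\leq\Lambda}(p\cdot v-H(p))$. Therefore
\begin{equation}\label{cont}
\big|T[H]u-T[G]u\big|\leq\max_{|p|\leq \Lambda}|H(p)-G(p)|,
\end{equation}
and likewise for $\check T$.

Once it is decided which of the $S_i$ are inf convolutions and which are sup convolutions, a composition
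is described by the list $(H_1,\ldots,H_n)$ of its Hamiltonians. This choice of signs is the same for all
the lists occurring in a given statement. The list is regularizing if the composition sends Lipschitz
functions to differentiable functions.
This property is not affected by adding affine functions to the $H_i$, which only translates the graph of $Su$.

\begin{lem}\label{quotient}
Assume that the composition with kernels $L_1,\ldots,L_n$ is regularizing on $X$.
If $A:\Rm^m\lto X^*$ is an injective affine map and $\mu>0$, then the list of the
functions $\mu^{-1}L_i^*\circ A$ is regularizing on $\Rm^m$.
\end{lem}
\proof
We write $Ap=p_0+\Pi^*p$, where $\Pi:X\lto\Rm^m$ is linear, continuous and onto. We set
$$
Eu(x)=p_0\cdot x+\mu\, u(\Pi x/\mu),\qquad
\bar L(w)=\mu^{-1}\inf\{L(v)-p_0\cdot v:\Pi v=\mu w\}.
$$
The function $\bar L$ is finite and convex, and $\bar L^*=\mu^{-1}L^*\circ A$.
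Optimizing first along the fibers of $\Pi$, we get
$T_L\circ E=E\circ T_{\bar L}$ and $\check T_L\circ E=E\circ\check T_{\bar L}$.
It remains to note that a Lipschitz function $u$ is differentiable if $Eu$ is Gateaux differentiable.
\qed

A limit of regularizing lists need not be regularizing, as one sees by letting $s\lto t$ in
Theorem \ref{old}. The property is recovered if the last step is shortened.

\begin{lem}\label{limit}
Let $H^j$ be kernels on $\Rm^m$ which converge locally uniformly to a differentiable and strictly convex
kernel $H$.
\begin{itemize}
\item[(a)] Let $g_j$ be $\Lambda$-Lipschitz functions which converge locally uniformly to $g$.
If all the functions $T[H^j]g_j$ are differentiable, then so is $T[H/2]g$. The same holds for $\check T$.
\item[(b)] If the lists $(H_1^j,\ldots,H_{n-1}^j,H^j)$ are regularizing and $H_i^j\lto H_i$ locally
uniformly, then the list $(H_1,\ldots,H_{n-1},H/2)$ is regularizing.
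\end{itemize}
\end{lem}
\proof
Point (b) follows from (a) and (\ref{cont}). Let us prove (a) for $T$.
The kernel $L=H^*$ is $C^1$ and strictly convex. It is the locally uniform limit of the kernels
$L_j=(H^j)^*$: by convexity, for $v$ bounded and $j$ large, the supremum defining $L_j(v)$ is
reached in a fixed ball.

Let $w_j=T[H^j]g_j$, and let $M_j(x)$ be the set of minimizers of $v\lmto g_j(x-v)+L_j(v)$.
It is non-empty and compact, and $M_j$ has a closed graph. If $v\in M_j(x)$, then
$w_j(x+h)-w_j(x)\leq L_j(v+h)-L_j(v)$ for all $h$, hence $\nabla w_j(x)\in\partial L_j(v)$. In other words,
$$M_j(x)\subset\partial H^j(\nabla w_j(x)).$$
Now $|\nabla w_j|\leq\Lambda$, and $\partial H^j$ converges to $\nabla H$ uniformly on compact sets,
see \cite[Theorem 24.5]{R}. So the sets $M_j(x)$ lie in a fixed closed ball, and their diameters
tend to zero uniformly in $x$.

Fix $z\in\Rm^m$. Kakutani's fixed point theorem gives a point $v_j$ which belongs to the convex hull of
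$M_j(z+v_j/2)$. Let $v$ be a limit point of this sequence. Since the distance from $v_j$ to $M_j(z+v_j/2)$ tends
to zero, $v$ is a minimizer in the definition of $T[H]g(z+v/2)$.

The kernel of $T[H/2]$ is $w\lmto L(2w)/2$. If $w$ is a minimizer in the definition of $T[H/2]g(z)$,
then, using the minimality of $w$ and then that of $v$,
$$
g(z-w)+\frac{L(2w)+L(v)}2\leq g(z-v/2)+L(v)\leq g(z-w)+L(w+v/2).
$$
Strict convexity forces $w=v/2$. Thus the minimizer is unique for each $z$.
Since $L$ is $C^1$, this implies that $T[H/2]g$ is differentiable.
\qed

The next lemma is the heart of the proof of Theorem \ref{long}. At the expense of one dimension,
it allows us to translate the first $k$ Hamiltonians without moving the other ones.

\begin{lem}\label{shift}
Assume that the inf and sup convolutions alternate. Let $H_1,\ldots,H_n$ be kernels on $\Rm^m$,
with $H_n$ differentiable and strictly convex. Let $1\leq k<n$, and let
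$$t_1=\cdots=t_{k-1}=0,\qquad t_k>t_{k+1}>\cdots>t_n>0.$$
If the list of the functions $\hat H_i(p,\pi)=H_i(p)+t_i\pi^2/4$ is regularizing on $\Rm^m\times\Rm$,
then, for each $q\in\Rm^m$, the following list is regularizing on $\Rm^m$:
\begin{equation}\label{newlist}
\Big(\tfrac12H_1(2p+q),\ \ldots,\ \tfrac12H_k(2p+q),\ H_{k+1}(p),\ \ldots,\ H_{n-1}(p),\ \tfrac12H_n(p)\Big).
\end{equation}
\end{lem}
\proof
Let $S_i$ and $\hat S_i$ be the convolutions associated with $H_i$ and $\hat H_i$.
We can assume that $S_k$ is an inf convolution, and that $H_i(0)=0$, so that $S_i$ fixes the constants.
On functions of $(x,\xi)\in\Rm^m\times \Rm$, the operator $\hat S_i$ is $S_i$ in the variable $x$,
combined when $i\geq k$ with the convolution of kernel $\xi^2/t_i$ in the variable $\xi$.

Let $u_+$ and $u_-$ be $\Lambda$-Lipschitz functions on $\Rm^m$, with $|u_\pm|\leq C$. We set
$$
w_\pm=S_k\cdots S_1u_\pm,\qquad f_k=\frac{w_++w_-}2,\qquad f_i=S_if_{i-1}\quad(i>k).
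$$
We claim that \emph{$f_{n-1}$ is a uniform limit of $\Lambda$-Lipschitz functions $g$ such that $S_ng$ is
differentiable.}

We first build a ridge whose crest has height $f_k$. For $\eta\in\Rm$, let $u_\eta$ be equal to $u_-$ if $\eta\leq-1$,
to $u_+$ if $\eta\geq1$, and affine in $\eta$ in between. Let $w_\eta=S_k\cdots S_1u_\eta$, so that
$|w_\eta|\leq C$. Given $M\geq 2C$ such that $t_kM/2-2\geq\sqrt{2Ct_k}$, we set
$$
F_0(x,\eta)=u_\eta(x)-M|\eta|+t_kM^2/4,\qquad F_i=\hat S_iF_{i-1}.
$$
These functions are Lipschitz, and $\Lambda$-Lipschitz in $x$. The last variable is a mere parameter during the
first $k-1$ steps. Writing $-M|\eta|=\min_\pm(\mp M\eta)$ and completing the square, we obtain
$$
F_k(x,\xi)=\min_\pm\ \inf_\eta\Big(w_\eta(x)\mp M\xi+\frac{(\eta-\xi\mp t_kM/2)^2}{t_k}\Big).
$$
If $|\xi|\geq1$, this gives $F_k\leq C-M\leq -C$. If $|\xi|\leq1$, the last term vanishes at a point where
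$\pm\eta\geq1$, and it is at least $2C$ where $\pm\eta\leq1$. Hence
$$
F_k(x,\xi)=\min\big(w_+(x)-M\xi,\ w_-(x)+M\xi\big)\qquad\text{for }|\xi|\leq1.
$$
Thus $F_k(x,\xi)\leq f_k(x)$ everywhere, with equality at $\xi=(w_+(x)-w_-(x))/(2M)$, a point of $[-C/M,C/M]$.
Since $\hat S_{k+1}$ is a sup convolution, it follows that
$$
f_{k+1}(x)-(|\xi|+C/M)^2/t_{k+1}\leq F_{k+1}(x,\xi)\leq f_{k+1}(x).
$$
Choose $\tau_{k+1}\in\,]t_{k+2},t_{k+1}[$, with the convention $t_{n+1}=0$, and set
$\epsilon_M=C^2M^{-2}/(t_{k+1}-\tau_{k+1})$. We have just proved the case $i=k+1$ of the estimate
\begin{equation}\label{sandwich}
f_i(x)-\xi^2/\tau_i-\epsilon_M\leq F_i(x,\xi)\leq f_i(x).
\end{equation}
It propagates to all $i>k+1$, with $\tau_i=\tau_{i-1}-t_i$ after an inf convolution and
$\tau_i=\tau_{i-1}+t_i$ after a sup convolution. Note that the $\tau_i$ remain positive,
because the signs alternate and the $t_i$ decrease.

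Let $g(x)$ be the value at $(x,0)$ of the function obtained by applying to $F_{n-1}$ only the part of
$\hat S_n$ which acts on $\xi$. This function is $\Lambda$-Lipschitz, and $S_ng=F_n(.,0)$ is differentiable
by hypothesis. Moreover $f_{n-1}-\epsilon_M\leq g\leq f_{n-1}$. This follows from (\ref{sandwich}) and
$\tau_n>0$ if $n>k+1$, and from the description of $F_k$ if $n=k+1$. Letting $M\lto\infty$ proves the claim.

Let now $u$ be a Lipschitz function, and set $\Phi u(x)=(u(x)-q\cdot x)/2$. We apply the claim to the
truncations between $-C$ and $C$ of the functions $u$ and $x\lmto-q\cdot x$.
Convolutions change a linear function only by a constant. So, as $C\lto\infty$, the function $f_{n-1}$ converges
locally uniformly to $S_{n-1}\cdots S_{k+1}\Phi S_k\cdots S_1u$, up to an additive constant, while
$\Lambda$ remains fixed. By Lemma \ref{limit} (a), the convolution of Hamiltonian $H_n/2$ sends this limit
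to a differentiable function.

Finally, $\Phi\circ S_i\circ\Phi^{-1}$ is the convolution of kernel $(H_i^*(v)-q\cdot v)/2$, whose Hamiltonian is
$H_i(2p+q)/2$. We have thus shown that the composition (\ref{newlist}) sends $\Phi u$, which is an
arbitrary Lipschitz function, to a differentiable function.
\qed

For $r\in\,]1,\infty[$ fixed, let $P_m(p)=|p_1|^r+\cdots+|p_m|^r$.

\begin{lem}\label{model}
If $r\neq2$, then the list $(t_1P_n,\ldots,t_nP_n)$ is not regularizing on $\Rm^n$, whatever the signs and the
times $t_i>0$.
\end{lem}
\proof
Consider a regularizing list of this form, with $n\geq 1$ minimal. By Lemma \ref{quotient}, no shorter list of
multiples of $P_n$ is regularizing on $\Rm^n$. The signs therefore alternate, by the semi-group property.
Let us check that $t_1>\cdots>t_n$. Otherwise, let $i$ be the first index such that $t_i\leq t_{i+1}$.
Up to exchanging $T$ and $\check T$, one of the following consequences of (\ref{cancel}) yields a shorter regularizing list:
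$$
\check T_{t_2}T_{t_1}\circ\check T_{t_1}=\check T_{t_2}\quad(i=1),\qquad
T_{t_{i+1}}\check T_{t_i}T_{t_{i-1}}=T_{t_{i+1}-t_i+t_{i-1}}\quad(i>1).
$$
For $0\leq k\leq n-1$, consider the following property, which we have just obtained for $k=0$.

\medskip
\noindent $(A_k)$ \emph{There are positive numbers $s_1,\ldots,s_n$, with $s_{k+1}>\cdots>s_n$, such that the list
$$
\big(s_1P(p+q_1),\ \ldots,\ s_kP(p+q_k),\ s_{k+1}P(p),\ \ldots,\ s_nP(p)\big),\qquad P=P_{n-k},
$$
is regularizing on $\Rm^{n-k}$ for all $q_1,\ldots,q_k$.}
\medskip

Assume $(A_{k-1})$ for some $k\in\{1,\ldots,n\}$, and let $m=n-k$. For $a>0$, we define $b>0$ by
$2r(r-1)b^2=a^{2-r}$. We set $a'=0$ if $r>2$, and $a'=a^2$ if $r<2$.
As $a\lto\infty$, we have, locally uniformly in $\pi\in\Rm$ and modulo affine functions,
$$
|a+b\pi|^r\lto\pi^2/4,\qquad |a'+b\pi|^r\lto0.
$$
Indeed $b/a\lto0$; if $r>2$ then $b\lto0$; and if $r<2$ then $b^2(a')^{r-2}\lto 0$.
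This is the only place where we use that $r\neq2$.

Given $q_1,\ldots,q_{k-1}\in\Rm^m$, we apply $(A_{k-1})$ with the vectors $(q_i,a'-a)$, then
Lemma \ref{quotient} with $A(p,\pi)=(p,a+b\pi)$, and then Lemma \ref{limit} (b) as $a\lto\infty$.
After replacing $s_n$ by $s_n/2$, we find that the Hamiltonians
$$
s_iP_m(p+q_i)\quad(i<k),\qquad s_iP_m(p)+s_i\pi^2/4\quad(i\geq k)
$$
form a regularizing list on $\Rm^m\times\Rm$. If $k<n$, then Lemma \ref{shift} applies. It gives $(A_k)$, because
$\frac12P_m(2p+q)=2^{r-1}P_m(p+q/2)$ and because the $k$ vectors
$(q+q_1)/2,\ldots,(q+q_{k-1})/2,q/2$ are arbitrary.

By induction we reach $k=n$, where $m=0$. The list above then reduces to a single quadratic convolution on $\Rm$.
This is absurd, since this convolution changes one of the functions $\pm|\xi|$ only by a constant.
\qed

For two convolutions, regularization implies a direct comparison between the kernels.

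\begin{lem}\label{compare}
Let $K$ and $L$ be kernels on $\Rm^m$, $m\geq2$, such that $\check T_K\circ T_L$ is regularizing.
Then $K$ and $L$ are $C^1$, $K$ is strictly convex, and, for all $a,b,h$,
\begin{equation}\label{comp}
\nabla L(a)\cdot h=\nabla K(b)\cdot h\quad\Longrightarrow\quad\Delta_hL(a)\leq\Delta_hK(b).
\end{equation}
\end{lem}
\proof
Let $w$ be a Lipschitz function which is an infimum of functions of the form $L(a+.)+c$.
Each such majorant of $w$ is also a majorant of $T_L\check T_Lw$, hence $w=T_L\check T_Lw$, and
$\check T_Kw$ is differentiable. Affine functions are infima of this kind, so they are allowed in the infimum too.

For $w=-\Lambda|.|$ with $\Lambda$ large, we have $\check T_Kw(x)=-K(-x)$ on any given ball. So $K$ is $C^1$.
If $\partial L(a)$ contained two points $p_0\neq p_1$, we would have
$T_L\max(p_0,p_1)=\max_j(p_j-L^*(p_j))$, as is seen by taking $v=a$ in the infimum.
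The image of this function by $\check T_K$ is again the maximum of two affine functions of slopes $p_0$ and
$p_1$, which is not differentiable. So $L$ is $C^1$.

Writing $q=\nabla L(a)$ and $p=\nabla K(b)$, we now study the inequality
\begin{equation}\label{incr}
L(a+h)-L(a)\leq K(b+h)-K(b).
\end{equation}
Let $B$ be the set of the points $b$ at which $\nabla K$ takes a value that it takes nowhere else.
We first prove (\ref{incr}) when $b\in B$ and $q\cdot h<p\cdot h$.
Set $l(y)=L(a+y)-L(a)$ and $k(y)=K(b+y)-K(b)\geq p\cdot y$, and suppose that $l(h)>k(h)$.
Let $\nu=\lambda(p-q)$, with $\lambda>0$ so large that the Lipschitz function
$$
w_0(y)=\min\big(l(y),\ (p+\nu)\cdot y-|y|\big)
$$
satisfies $w_0(h)>k(h)$. Averaging the two terms with weights proportional to $\lambda$ and $1$, we get
$$w_0(y)\leq p\cdot y-|y|/(1+\lambda)+o(|y|)$$
near $0$. The set $Z=\{y\neq0:w_0(y)\geq k(y)\}$ is therefore compact. It contains $h$, and $\nu\cdot y\geq|y|$ on $Z$.
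So the minimum $c$ of $k(y)-(p-\nu)\cdot y$ on $Z$ is positive. Let it be reached at $z$. The function
$$w(y)=\min\big(w_0(y),\ (p-\nu)\cdot y+c\big)$$
satisfies $w\leq k$, with equality at $0$ and at $z$. Both points are thus maximizers in
$\check T_Kw(-b)=\sup_y(w(y)-K(b+y))$. As $\check T_Kw$ is differentiable, we get
$\nabla K(b)=\nabla K(b+z)$, which contradicts $b\in B$.

By continuity, (\ref{incr}) holds when $b\in\bar B$ and $q\cdot h<p\cdot h$. Perturbing $h$, we
see that it also holds when $b\in \bar B$, $q\cdot h=p\cdot h$ and $q\neq p$.

Since $K^*$ is differentiable on a dense set, each level set $\{\nabla K=p\}$ contains a point $b$ of $\bar B$.
Suppose that it contains another point $b+h$. As $m\geq2$, some line directed by $h$ misses the compact
set $\{\nabla L=p\}$. Let $a$ be the last point of this line at which $\nabla L(a)\cdot h=p\cdot h$. Then
$$L(a+h)-L(a)>p\cdot h=K(b+h)-K(b),$$
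a contradiction. Hence $K$ is strictly convex, $B=\Rm^m$, and $\nabla K$ is a homeomorphism.
Perturbing $b$, we now obtain (\ref{incr}) whenever $q\cdot h=p\cdot h$.
The sum of the inequalities for $h$ and $-h$ is (\ref{comp}).
\qed

\section{Proofs of the main results}

\textsc{Proof of Theorem \ref{long}:}
Let $L_1,\ldots,L_n$ be the kernels of a regularizing composition. We can assume that $X$ has infinite dimension.
Suppose that $X^*$ contains the spaces $\ell_r^m$ uniformly, for some $r\in\,]1,\infty[$, $r\neq2$.
By this we mean that there are linear maps $J_m:\ell_r^m\lto X^*$, for all $m$, such that
$\|p\|_r\leq\|J_mp\|\leq2\|p\|_r$.

We use the second stabilization principle of Odell, Rosenthal and Schlumprecht \cite{ORS}, in the following case.
Given $C$, $\epsilon$ and $k$, there is an $m$ such that each $C$-Lipschitz function on $\ell_r^m$ has
oscillation less than $\epsilon$ on the unit sphere of some subspace spanned by $k$ non-zero vectors with disjoint supports.
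Such a subspace is isometric to $\ell_r^k$. By iteration, the principle thus applies simultaneously to any
given finite number of functions.

On each ball, the functions $L_i^*\circ J_m$ are bounded and Lipschitz uniformly in $m$.
Given an integer $j$, we apply the principle to Lipschitz extensions of the functions
$p\lmto L_i^*(\rho J_mp)$, $\|p\|_r=1$, where $1\leq i\leq n$ and $\rho\in\{1/j,2/j,\ldots,j\}$.
We obtain an isometric embedding $I_j:\ell_r^{n+1}\lto\ell_r^m$, with $m=m(j)$, such that the functions
$H_i^j=L_i^*\circ J_m\circ I_j$ have oscillation less than $1/j$ on each sphere of radius $1/j,2/j,\ldots,j$.
By Ascoli's theorem, we have along a subsequence
$$H_i^j\lto\phi_i(\|.\|_r)$$
locally uniformly on $\Rm^{n+1}$. The functions $\phi_i$ are convex and superlinear, so we can fix $\rho>0$ at
which all their right derivatives $\phi_i'(\rho)$ are positive.

By Lemma \ref{quotient}, for each $\delta>0$ and each $j$, the functions
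$p\lmto\delta^{-r}\big(H_i^j(\delta p,\rho)-\phi_i(\rho)\big)$ form a regularizing list on $\Rm^n$.
As $j\lto\infty$, they converge to
$$
\delta^{-r}\Big(\phi_i\big((\rho^r+\delta^rP_n(p))^{1/r}\big)-\phi_i(\rho)\Big).
$$
As $\delta\lto0$, these functions converge to $t_iP_n$, where $t_i=\phi_i'(\rho)\rho^{1-r}/r>0$.
Both convergences are locally uniform. Applying Lemma \ref{limit} (b) to a diagonal sequence, we find that
$(t_1P_n,\ldots,t_{n-1}P_n,t_nP_n/2)$ is regularizing. This contradicts Lemma \ref{model}.

The theorem of Maurey and Pisier \cite{MP} asserts that $X^*$ contains the $\ell_r^m$ uniformly when $r$ is
the supremum of its types, and also when $r$ is the infimum of its cotypes. A space which contains the
$\ell_1^m$ or the $\ell_\infty^m$ uniformly also contains the $\ell_{3/2}^m$ uniformly.
Both exponents of $X^*$ are therefore equal to $2$. Now if $X^*$ has type $r$, then $X$ has the conjugate cotype.
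By Pisier's theorem \cite{P}, if $X^*$ has a non-trivial type and has cotype $r$, then $X$ has the conjugate type.
So $X$ has type $2-\epsilon$ and cotype $2+\epsilon$. These properties pass to subspaces, and exclude $c_0$
and $\ell_r$, $r\neq 2$.
\qed

\textsc{Proof of Theorem \ref{short}:}
The first property implies the other two by Theorem \ref{old}. For any kernel, (\ref{cancel}) gives
\begin{equation}\label{image}
R_t=(\check T_t\circ T_{2t})\circ\check T_t,\qquad
\check T_t\circ T_{2t}=R_t\circ(\check T_t\circ T_{2t}).
\end{equation}
The operators $R_t$ and $\check T_t\circ T_{2t}$ thus have the same image, and the third property implies the second.

Assume that $\check T_K\circ T_L$ is regularizing. Each subspace of $X^*$ of finite dimension $m\geq2$ is the
dual of a quotient $\Pi:X\lto V$. By Lemma \ref{quotient}, the operator $\check T_{\bar K}\circ T_{\bar L}$ is
regularizing on $V$, where $\bar K$ and $\bar L$ are the infima of $K$ and $L$ on the fibers of $\Pi$.
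These kernels, and their Legendre transforms $K^*|_{V^*}$ and $L^*|_{V^*}$, are bounded on each ball independently of $V$.
Lemma \ref{type} below shows that the finite dimensional subspaces of $X^*$ are uniformly isomorphic to
Euclidean spaces. So $X^*$ has type $2$ and cotype $2$. By Kwapie\'n's theorem \cite{Kw}, $X^*$ is isomorphic
to a Hilbert space, and so is $X$.
\qed

\textsc{Proof of Theorem \ref{ratio}:}
Assume first that $t>\kappa s$, where $\kappa=\kappa(X)$. The function $\omega(h)=\sup_x\Delta_hN(x)$ is convex and
homogeneous of degree two. It satisfies $\omega(h)\leq\kappa\Delta_hN(y)$ for all $y$, and in particular
$\omega(h)\leq2\kappa\|h\|^2$. Given a bounded function $u$, the functions $w=T_tu$ and $f=\check T_sw$ are
Lipschitz, and
$$\Delta_hw\leq\omega(h)/t,\qquad\Delta_hf\geq-\omega(h)/s.$$
Choose $y$ and $k$ such that $y\pm k$ are $\epsilon$-maximizers in $f(x\pm h)=\sup_z(w(z)-N(z-x\mp h)/s)$.
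Using $z=y$ for $f(x)$, we get
$$
\Delta_hf(x)-2\epsilon\leq\Delta_kw(y)-\frac{\Delta_{k-h}N(y-x)}s
\leq\frac{\omega(k)}t-\frac{\omega(k-h)}{\kappa s}\leq\frac{\omega(h)}{t-\kappa s},
$$
where the last inequality comes from the convexity and homogeneity of $\omega$.
Hence $|\Delta_hf|\leq C\|h\|^2$. By mollification and polarization, the restriction of $f$ to each finite
dimensional subspace has a $2C$-Lipschitz differential. It follows that $f$ is $C^{1,1}$.

Assume now that $\check T_s\circ T_t$ is regularizing. We have to prove that
$\Delta_hN(x)\leq(t/s)\Delta_hN(y)$ for given $x$, $y$ and $h\neq0$. This is clear in dimension one.
Otherwise, we can replace $X$ by a quotient of finite dimension $m\geq2$ whose dual contains norming
functionals of the six vectors $x,x\pm h,y,y\pm h$. Their norms are unchanged, and Lemma \ref{quotient}
preserves the hypothesis.

By Lemmas \ref{compare} and \ref{type}, the restriction of $N$ to each line is strictly convex and locally $C^{1,1}$.
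Let us call $a$ a good point if the second derivative $\partial_h^2N(a)$ exists and $\nabla N(a)\cdot h\neq0$.
Almost every point of each line directed by $h$ is good. If $a$ and $b$ are good, there is a real $\lambda\neq0$ such that
$\nabla N(\lambda a)\cdot h/t=\nabla N(b)\cdot h/s$. Homogeneity and (\ref{comp}) then give
$$\partial_h^2N(a)=\partial_h^2N(\lambda a)\leq(t/s)\,\partial_h^2N(b).$$
We conclude with the formula $\Delta_hN(x)=\int_{-1}^1(1-|\sigma|)\,\partial_h^2N(x+\sigma h)\,d\sigma$.

The statement on $R_t$ follows from (\ref{image}).
\qed

It remains to prove the estimate, independent of the dimension, on which the last two proofs rely.

\begin{lem}\label{type}
Let $K$ and $L$ be $C^1$ kernels satisfying (\ref{comp}) on a normed space $V$ of finite dimension $m\geq2$.
Assume that $|K|$, $|L|$, $|K^*|$ and $|L^*|$ are bounded by $\beta(\rho)$ on the balls of radius $\rho$ about the
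origin, for each $\rho$. Then:
\begin{itemize}
\item[(a)] $\Delta_hL(a)\leq C(\beta,\rho)\|h\|^2$ whenever $\|a\pm h\|\leq\rho$.
\item[(b)] The Banach-Mazur distance from $V$ to $\ell_2^m$ is at most $C(\beta)$.
\end{itemize}
\end{lem}
\proof
The function $\beta$ controls the Lipschitz constants of $K$ and $L$ on balls. It also controls their growth, since
$K,L\geq\rho\|.\|-\beta(\rho)$. The letter $C$ stands for various constants depending only on $\beta$, and on $\rho$
in the proof of (a). Each plane $F\subset V$ is given a Euclidean norm $|.|$ within a factor $\sqrt2$ of $\|.\|$.

Fix $a$ with $\|a\|\leq\rho$ and a plane $F$, and let $k(y)=K(y)-\nabla L(a)\cdot y$ for $y\in F$.
There is an $R\in[1,C]$ such that $k(Re+z)\geq k(z)+R$ when $|e|=1$ and $|z|\leq1$.
Given $e$, convexity implies that $\partial_ek\geq1$ on the unit disc centered at $Re$.
On this disc $|\nabla k|\leq C$, so the Laplacian of $k$ has mass at most $C$. By Alexandrov's theorem, the disc contains a
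point $b$ at which $k$ is twice differentiable with Hessian at most $C$. For $h$ in the line
$\{h\in F:\nabla k(b)\cdot h=0\}$, (\ref{comp}) yields
\begin{equation}\label{upper}
\limsup_{\sigma\lto0}\ \sigma^{-2}\Delta_{\sigma h}L(a)\leq C|h|^2.
\end{equation}
This line makes an angle at least $1/C$ with $e$. Repeating the argument with a new vector $e$ taken on this line,
we get (\ref{upper}) on two lines at an angle at least $1/C$. Since $\Delta_hL(a)$ is convex in $h$, (\ref{upper})
holds on all of $F$, with a larger constant. As $F$ and $a$ are arbitrary, (a) follows from Schwarz's criterion:
a continuous function on an interval is concave if its upper symmetric second derivative is nowhere positive.

To prove (b), we consider sums $G=\sum_i\gamma_ix_i$, where $x_i\in V$ and the $\gamma_i$ are independent standard
Gaussian variables. By Kwapie\'n's theorem \cite{Kw}, the distance from $V$ to $\ell_2^m$ is bounded by the product of
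the Gaussian type $2$ and cotype $2$ constants. The first and second moments of $\|G\|$ being equivalent,
it is enough to show that
$$
\sum\|x_i\|^2=1\ \Longrightarrow\ \Em\|G\|\leq C,\qquad\qquad
\Em\|G\|^2=1\ \Longrightarrow\ \sum\|x_i\|^2\leq C.
$$

The function $\tilde L=T_L\|.\|$ is $1$-Lipschitz, and $\tilde L\geq\|.\|-\beta(1)$. The minimizers in its definition
have norm at most $C$. So (a) gives $\Delta_h\tilde L\leq C\|h\|^2$ on $V$ for $\|h\|\leq1$, and the
Lipschitz bound gives it for $\|h\|\geq1$. Adding the symmetric terms $\gamma_ix_i$ one at a time, we get
$\Em\tilde L(G)\leq\tilde L(0)+C\sum\|x_i\|^2$. This proves the first implication.

For the second one, let $b$ be a point with $\|b\|<2$ at which $K$ is twice differentiable, and let $Q_b$ be its
Hessian, seen as a quadratic form. We claim that each plane $F$ contains a vector $h\neq0$ such that $\|h\|^2\leq CQ_b(h)$.
Set $l(y)=L(y)-L(0)-\nabla K(b)\cdot y$ for $y\in F$, and let $a$ maximize $|.|$ on $\{l\leq1\}$.
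Then $0<|a|\leq C$ and $l(a)=1$. By convexity, $l(y)\geq|y|/|a|$ for $|y|\geq|a|$.
If $h\in F$ is orthogonal to $a$ and $|h|=1$, we thus have
$$l(a+\sigma h)\geq\sqrt{1+\sigma^2/|a|^2},$$
with equality at $\sigma=0$. So $\nabla l(a)\cdot h=0$, and (\ref{comp}) gives $Q_b(h)\geq|a|^{-2}$, as claimed.

Let $h_0$ minimize $Q_b$ on the unit sphere of $V$, and let $\lambda_b$ be a linear form of norm one with
$\lambda_b(h_0)=1$. If $\|x\|=1$ and $|\lambda_b(x)|\leq1/2$, then $x$ and $h_0$ span a plane. The unit vectors
$\alpha x+\alpha'h_0$ of this plane satisfy $|\alpha'|\leq1+|\alpha|/2$ and $|\alpha|\leq1+|\alpha'|$, hence
$|\alpha|+|\alpha'|\leq7$. So $Q_b\leq 49\,Q_b(x)$ on these vectors, and the claim gives $Q_b(x)\geq1/C$.
We have obtained
$$\|x\|^2\leq CQ_b(x)+4\lambda_b(x)^2\qquad\text{for all }x\in V.$$
If $\Em\|G\|^2=1$, then $\sum\lambda_b(x_i)^2\leq1$. Therefore, for almost every $b$ with $\|b\|<2$,
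\begin{equation}\label{trace}
\sum\|x_i\|^2\leq C\sum Q_b(x_i)+4.
\end{equation}
By adding small vectors and normalizing again, we can assume that the $x_i$ span $V$, so that $G$ has a density.
For a suitable $\Lambda\leq C$, the convex $\Lambda$-Lipschitz function $\tilde K=T_K(\Lambda\|.\|)$ is equal to $K$
on the ball of radius $2$. Its distributional Hessian is a non-negative measure, whose absolutely continuous
part on this ball is $Q_b$. Gaussian integration by parts gives
$$
\Lambda\geq\Em\big(\nabla\tilde K(G)\cdot G\big)\geq\Em\Big(\mathbf 1_{\|G\|<2}\sum Q_G(x_i)\Big).
$$
The event $\|G\|<2$ has probability at least $3/4$, so (\ref{trace}) implies that $\sum\|x_i\|^2\leq C$.
\qed

\begin{thebibliography}{99}

\bibitem{AA} H. Attouch, D. Az\'e, \emph{Approximation and regularization of arbitrary functions in Hilbert spaces
by the Lasry-Lions method}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{10} (1993), 289--312.

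\bibitem{B} P. Bernard, \emph{Lasry-Lions regularization and a lemma of Ilmanen},
Rend. Sem. Mat. Univ. Padova \textbf{124} (2010), 221--229.

\bibitem{CB} M. Cepedello Boiso, \emph{On regularization in superreflexive Banach spaces by infimal convolution
formulas}, arXiv:math/9706214.

\bibitem{FP} T. Figiel, G. Pisier, \emph{S\'eries al\'eatoires dans les espaces uniform\'ement convexes ou
uniform\'ement lisses}, C. R. Acad. Sci. Paris S\'er. A \textbf{279} (1974), 611--614.

\bibitem{GGLS} P. Gassiat, B. Gess, P.-L. Lions, P. E. Souganidis, \emph{Speed of propagation for Hamilton-Jacobi
equations with multiplicative rough time dependence and convex Hamiltonians},
Probab. Theory Related Fields \textbf{176} (2020), 421--448.

\bibitem{J} M. Johanis, \emph{A note on $C^{1,\alpha}$-smooth approximation of Lipschitz functions},
available on the author's web page.

\bibitem{Kr} V. Kry\v{s}tof, \emph{Generalized versions of Ilmanen lemma: insertion of $C^{1,\omega}$ or
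$C^{1,\omega}_{\rm loc}$ functions}, Comment. Math. Univ. Carolin. \textbf{59} (2018), 223--231.

\bibitem{Kw} S. Kwapie\'n, \emph{Isomorphic characterizations of inner product spaces by orthogonal series with
vector valued coefficients}, Studia Math. \textbf{44} (1972), 583--595.

\bibitem{LL} J.-M. Lasry, P.-L. Lions, \emph{A remark on regularization in Hilbert spaces},
Israel J. Math. \textbf{55} (1986), 257--266.

\bibitem{LS} P.-L. Lions, P. E. Souganidis, \emph{New regularity results and long time behavior of pathwise
(stochastic) Hamilton-Jacobi equations}, arXiv:1909.05672.

\bibitem{Lo} G. Loeper, \emph{On the regularity of solutions of optimal transportation problems},
Acta Math. \textbf{202} (2009), 241--283.

\bibitem{MP} B. Maurey, G. Pisier, \emph{S\'eries de variables al\'eatoires vectorielles ind\'ependantes et
propri\'et\'es g\'eom\'etriques des espaces de Banach}, Studia Math. \textbf{58} (1976), 45--90.

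\bibitem{ORS} E. Odell, H. P. Rosenthal, Th. Schlumprecht, \emph{On weakly null FDD's in Banach spaces},
Israel J. Math. \textbf{84} (1993), 333--351.

\bibitem{P} G. Pisier, \emph{Holomorphic semi-groups and the geometry of Banach spaces},
Ann. of Math. \textbf{115} (1982), 375--392.

\bibitem{R} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{St} T. Str\"omberg, \emph{On regularization in Banach spaces}, Ark. Mat. \textbf{34} (1996), 383--406.

\end{thebibliography}

\end{document}
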